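# The Price of Multi-Kernel Locality-Sensitive Hashing Is Θ(log m), Even for Norms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-kernel hashing describes an item by $m$ features and combines hash functions built for the individual features. We determine how much such a combination must lose. If each of $m$ metrics has a locality-sensitive hash family with approximation $c$ at every radius, then every weighted sum of them has one with approximation $O(c\log m)$. Our main theorem shows that the logarithm is necessary, even for norms. For every large $m$ there is a finite-dimensional norm, hashable with constant approximation, whose $m$-fold sum requires approximation $\Omega(\log m)$. Below that approximation, any family that is sensitive on the whole space has collision probabilities differing by at most $2e^{-\sqrt m}$. The same norms show that the factor $1/\varepsilon$ in the sketching-to-embedding theorem of Andoni, Krauthgamer and Razenshteyn is optimal. Finally, an index that learns its kernel combinations from the database achieves an approximation independent of $m$, with sublinearly many hash and distance evaluations per query.

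**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Similarity search, locality-sensitive hashing, multiple kernels, lower bounds, metric embeddings

## 1. INTRODUCTION

A retrieval system seldom compares two images in only one way. Color, texture and local descriptors each supply a distance, and the system searches under a combination of them. Locality-Sensitive Hashing (LSH) [9] and its kernelized form [12] handle one distance at a time. Multi-kernel LSH [21, 22] extends them by dividing the hash bits among several kernels, or by hashing a weighted combination of the kernels. Xia, Wu, Hoi and Jin [22] found experimentally that learning the combination improves retrieval considerably.

These methods rest on the premise that features which can be hashed separately can also be hashed together. We examine this premise for weighted sums $d=\sum_l\alpha_ld_l$ of feature distances. Such sums arise when the kernels $e^{-d_l/\gamma_l}$ of [22] are multiplied, just as concatenation multiplies collision probabilities. For Euclidean or Hamming features the premise holds, since the sum embeds into $L_1$. For general features the situation is less clear. A large sum can consist of many small terms or a few large ones, and one hash function must recognize every such pattern.

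We obtain three results for features that are hashable with approximation $c$ at every radius.

- Every weighted sum of $m$ such features is hashable with approximation $O(c\log m)$ (Theorem 1).
- The order $\log m$ is optimal for families that are sensitive on the whole space, even when $c$ is constant and all features carry the same norm (Theorem 2). This covers every hash function of the joint item, and hence every bit allocation and every combined kernel.
- If the combination is fitted to the database at each node of a search tree, then approximation $O(c/\rho^2)$ is possible with an expected $O(n^\rho\log n)$ hash and distance evaluations, for every $m$ (Theorem 3).

Learning from the data therefore improves the achievable approximation by an unbounded factor. The upper bounds treat a hash evaluation as one operation; we do not bound the time needed to compute the kernels involved.

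Section 2 discusses earlier work, and Section 3 proves the upper bound. Section 4 contains the lower bound, which is the main contribution. Section 5 presents the learned index, and Section 6 concludes.

## 2. RELATED WORK

Three lines of research are close to ours.

The first concerns search in products of metrics. Indyk [8] and Andoni, Indyk and Krauthgamer [1] combine indexes for the factors at a doubly logarithmic loss in the database size $n$. Their structures depend on the data, and they do not determine whether the product has an LSH family. Fourier lower bounds for LSH, such as [17], determine the best exponent in a space that is hashable. We use the same positivity of Fourier weights to rule out useful hashing altogether.

The second relates hashing to embeddings. Andoni, Krauthgamer and Razenshteyn [2, Theorem 1.2] proved that a norm with sketches of size $s$ and approximation $D$ embeds linearly into $\ell_{1-\varepsilon}$ with distortion $O(sD/\varepsilon)$. Building on Kalton [10], they also obtained an embedding into $\ell_1$ for sketchable classes closed under sums. Whether closure is needed is the finite-dimensional form of a question of Kwapień [14]. Any unbounded loss for sums of norms, including ours, entails a negative answer. Our concern is the exact order of the loss, both in $m$ and in $\varepsilon$. Khot and Naor [11] showed that the embedding theorem fails for general metrics. Their examples have negative type, so sums of them remain hashable. We know of no published LSH lower bound for sums of hashable spaces that grows with $m$.

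The third is data-dependent hashing [3]. Section 5 follows the average-distortion approach of Kush, Nikolov and Tang [13], with a case distinction due to Rabinovich [19], and applies it to arbitrary hashable features.

| Symbol | Meaning |
|---|---|
| $m$, $n$ | number of features, number of database points |
| $d_l$, $d$ | distance of feature $l$, combined distance |
| $H$ | random hash function |
| $\Phi(\xi)$ | $\mathbb E\min(1,\xi^2)$ for a random variable $\xi$ |
| $\lesssim,\ \gtrsim,\ \asymp$ | comparison up to absolute constants |

Table 1: Notation.

## 3. ANALYSIS OF MULTI-KERNEL LSH

A random function $H$ is *$(r,cr,p_1,p_2)$-sensitive*, where $c\ge1$, if $\Pr[H(x)=H(y)]$ is at least $p_1$ whenever $d(x,y)\le r$ and at most $p_2$ whenever $d(x,y)\ge cr$. A metric is *$c$-hashable* if it has an $(r,cr,\frac34,\frac14)$-sensitive family for every $r>0$. To avoid measurability assumptions we hash countable spaces, and for a finite-dimensional norm we hash its rational points.

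Rescaling a metric preserves hashability. We therefore absorb the weights and write $d(x,y)=\sum_{l=1}^m d_l(x_l,y_l)$.

Call a random linear functional $T$ on a normed space a *probe* if, for an absolute constant $C\ge1$ and all $x$,

$$\Phi(Tx)\le C\|x\|,\qquad \Pr\big[|Tx|\ge \|x\|/C\big]\ge 1/C. \tag{1}$$

By homogeneity, the first condition gives $\Pr[|Tx|\ge t]\le C\|x\|/t$. The Gaussian functional on a Hilbert space is a probe.

**LEMMA 1.** *A normed space with a probe is $O(1)$-hashable.*

PROOF. Following [6], let $H(x)=\lfloor Tx/w+U\rfloor$ with $U$ uniform in $[0,1]$. Two points with difference $z$ are separated with probability $\mathbb E\min(1,|Tz|/w)$. This is at most $\sqrt{C\|z\|/w}$, and it is at least $C^{-2}$ if $\|z\|\ge w$. Concatenate $\lceil 2C^2\rceil$ copies and take $w$ to be a large constant multiple of $r$. □

A *kernel distance* is a function $\psi(x,y)=\|\phi(x)-\phi(y)\|^2$, where $\phi$ maps into a Hilbert space. Nonnegative combinations of kernel distances are kernel distances.

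An LSH family may separate very close points with constant probability, and these errors would accumulate over the features. The next lemma removes them. A similar regularization is performed in [2] by Hölder extension.

**LEMMA 2.** *If a metric $d$ is $c$-hashable, then for every $t>0$ there is a kernel distance $\psi_t\le\min(2,8d/t)$ with $\psi_t(x,y)\ge1$ whenever $d(x,y)\ge 2ct$.*

PROOF. The collision probability at radius $t$ is a nonnegative positive semidefinite kernel. Let $\phi$ be its feature map. For $0\le u\le t/2$, let $g_u(x)$ be the point of least norm in the closed convex hull of $\phi(B(x,u))$. Then $N_x(u)=\|g_u(x)\|^2$ is nonincreasing and lies in $[\frac34,1]$. Define

$$\psi_t(x,y)=\frac4t\int_0^{t/4}\|g_u(x)-g_u(y)\|^2\,du .$$

This is at most $2$. If $d(x,y)\ge2ct$, then $\langle g_u(x),g_u(y)\rangle\le\frac14$, so $\psi_t\ge1$.

It remains to treat $s=d(x,y)\le t/4$. If one closed convex set is contained in another, their least-norm points $g,g'$ satisfy $\|g-g'\|^2\le\|g\|^2-\|g'\|^2$. Compare both $g_u(x)$ and $g_u(y)$ with $g_{u+s}(x)$, do the same with $g_{u+s}(y)$, and average. This gives

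$$\|g_u(x)-g_u(y)\|^2\le2\big[N_x(u)-N_x(u+s)\big]+2\big[N_y(u)-N_y(u+s)\big].$$

Each bracket integrates to at most $s/4$, so $\psi_t\le4s/t$. □

**THEOREM 1.** *A weighted sum of $m\ge2$ metrics, each $c$-hashable, is $O(c\log m)$-hashable.*

PROOF. Assume $r=1$. Let $k=\lceil\log_2m\rceil+k_0$, and use Lemma 2 for each feature to form

$$\psi=\sum_{l=1}^m\sum_{|i|\le k}2^i\psi_{l,2^i}.$$

If $d\le1$, then $\psi\le8(2k+1)$. A feature with $d_l\ge2c2^{-k}$ contributes at least $\min(2^k,d_l/(4c))$ to $\psi$. The other features contribute at most $2c$ to $d$. Hence $\psi\ge\min(2^k,d/(4c)-\frac12)$.

For sufficiently large constants $k_0$ and $C'$, pairs with $d\ge C'ck$ therefore have $\psi$ larger than $8(2k+1)$ by any prescribed constant factor. Apply Lemma 1 in the Hilbert space of $\psi$. □

The logarithm in Theorem 1 is the number of scales used. We show next that no other method avoids it.

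## 4. A MATCHING LOWER BOUND FOR NORMS

### 4.1 Overview

**THEOREM 2.** *There are absolute constants $c_0,c_1,m_0>0$ such that for every $m\ge m_0$ there is a finite-dimensional normed space $X$ with the following properties.*

1. *$X$ is $c_0$-hashable.*
2. *For the distance $\sum_{l=1}^m\|x_l-y_l\|$ on $X^m$, every $(r,cr,p_1,p_2)$-sensitive family with $1\le c\le c_1\log m$ satisfies $p_1-p_2\le2e^{-\sqrt m}$.*

The space has $K\asymp\log m$ levels. It contains a random vector $u$ of norm at most $1$, and random vectors $z_1,\dots,z_K$ of expected norm about $1$. Every linear functional responds to $u$, on average and up to a constant, at least as strongly as to all the $z_h$ together. A probe can nevertheless exist, because this response comes from rare events of $K$ different magnitudes. In a sum of many copies those events are no longer rare.

We first build a tree norm containing the $z_h$. We then attach copies of $L_1$ containing the vectors $u$, and show that the resulting space has a probe. Finally we prove the inequality for functionals and turn it into a hashing bound. All implicit constants are independent of $K$.

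### 4.2 A Tree Norm and Its Probe

Let $\Sigma$ be a finite alphabet, and give $\Omega_h=\Sigma^{4^h}$ the uniform measure. A *block* $\omega\in\Omega_h$ labels the leaves of a complete 4-ary tree of height $h$. Write $\omega^1,\dots,\omega^4$ for its quarters, and $\omega_v$ for the block under a node $v$ of height $h(v)$.

Let $Y$ be the space of tuples $y=(y_h)_{h=1}^K$ with $y_h:\Omega_h\to\mathbb R$, and put $y_h=0$ for $h>K$. Starting from $A_0=W_0=0$, define on $\Omega_h$

$$M_h=\frac14\sum_{i=1}^4A_{h-1}(\omega^i),\qquad A_h=\sqrt{y_h^2+M_h^2},\qquad W_h=y_h^2+\frac1{16}\sum_{i=1}^4W_{h-1}(\omega^i).$$

Then $\|y\|_Y=\mathbb EA_K$ is a norm, monotone in the absolute values of the coordinates. The sequence $\mathbb EA_h$ is nondecreasing and equals $\|y\|_Y$ for $h\ge K$. By induction, $W_h\le A_h^2$.

For each $j\ge1$, independently draw a block $\omega\in\Omega_j$ and uniform signs $\tau_v$ on its internal nodes. Set

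$$T_jy=\sum_v4^{h(v)-j}\,\tau_v\,y_{h(v)}(\omega_v),\qquad T=\sum_{j\ge1}T_j .$$

Given the blocks, $Ty$ is a Rademacher sum of variance $\sum_jW_j$. The series converges in $L_2$, because $\mathbb EW_j$ decays geometrically for $j>K$.

**LEMMA 3.** *$T$ is a probe for $Y$.*

PROOF. Let $\mu=\|y\|_Y\le\frac1{12}$ and $\Psi=\sum_h\mathbb E\min(1,W_h)$. We prove

$$\Psi\lesssim\mu\qquad\text{and}\qquad\mu\le\sqrt\Psi+18\Psi. \tag{2}$$

These bounds suffice. We have $\Phi(Ty)\le\Psi$, and the first part of (1) is trivial for larger $\mu$. For the second part, scale to $\mu=\frac1{12}$, so that $\Psi\gtrsim1$. The sum $\sum_j\min(1,W_j)$ over the independent blocks has mean $\Psi$ and second moment at most $\Psi+\Psi^2$. Apply the Paley–Zygmund inequality to this sum, and then to the square of the Rademacher sum.

*First bound in (2).* Independence of the quarters gives

$$\mathbb Ee^{-M_h}=(\mathbb Ee^{-A_{h-1}/4})^4\le(\mathbb Ee^{-A_{h-1}/2})^2=\mathbb Ee^{-A_{h-1}}-\operatorname{Var}(e^{-A_{h-1}/2}).$$

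Telescoping, and using $1-\mathbb Ee^{-A_h}\le\mu$, we obtain

$$\sum_h\operatorname{Var}(e^{-A_h/2})+\sum_h\mathbb E(e^{-M_h}-e^{-A_h})\le\mu .$$

Put $b_h=\Pr[A_h>1]$ and $a_h=\mathbb E[y_h^2;A_h\le1]$. Since $\Pr[A_h\le\frac12]\ge\frac12$, the $h$-th variance is $\gtrsim b_h$. When $A_h\le1$, we have $e^{-M_h}-e^{-A_h}\ge y_h^2/(2e)$. Thus $\sum_h(a_h+b_h)\lesssim\mu$.

Let $w_h=\mathbb E[W_h;A_h\le1]$. If $A_h\le1$, every quarter has $W_{h-1}\le16$. Therefore $w_h\le a_h+\frac14w_{h-1}+4b_{h-1}$, and $\Psi\le\sum_h(w_h+b_h)\lesssim\mu$.

*Second bound in (2).* Write $y=y'+y''$, where $y'$ keeps the coordinates of absolute value at most $1$. The inequality $\mathbb EM_h^2\le\mathbb EA_{h-1}^2$, applied to $y'$, gives $\|y'\|_Y^2\le\sum_h\mathbb E(y_h')^2\le\Psi$.

For $y''$, run the recursion while discarding small values. Put $\bar U_0=U_0=0$ and

$$U_h^2=(y_h'')^2+\Big(\frac14\sum_i\bar U_{h-1}(\omega^i)\Big)^2,\qquad \bar U_h=U_h\mathbf 1[U_h>2],\qquad\pi_h=\Pr[U_h>2].$$

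Here $0\le U_h\le A_h$. For $h>K$, the variable $A_h$ is an average of $4^{h-K}$ independent bounded variables of mean $\mu$. Chebyshev's inequality gives $\Pi=\sum_h\pi_h<\infty$ and $\mathbb E\bar U_h\to0$.

The recursion is 1-Lipschitz in the average over the quarters. So $\|y''\|_Y$ is at most the total expected amount discarded:

$$\|y''\|_Y\le\sum_h\mathbb E(U_h-\bar U_h)\le2\sum_h\big(\Pr[y_h''\ne0]+4\pi_{h-1}\big)\le2\Psi+8\Pi .$$

To bound $\Pi$, let $P_h=\frac18\sum_{i<i'}\bar U_{h-1}(\omega^i)\bar U_{h-1}(\omega^{i'})$. Expanding the squares recursively yields

$$U_h^2\le W_h+\sum_v16^{h(v)-h}P_{h(v)}(\omega_v).$$

If $U_h>2$, one of these two terms exceeds $1$. Hence

$$\Pi\le\Psi+\sum_{g\ge1}\sum_{t\ge0}4^t\,\mathbb E\min(1,16^{-t}P_g)\le\Psi+\frac83\sum_g\mathbb E\sqrt{P_g}.$$

By independence and Cauchy–Schwarz,

$$\mathbb E\sqrt{P_g}\le\frac6{\sqrt8}\Big(\mathbb E\sqrt{\bar U_{g-1}}\Big)^2\le\frac6{\sqrt8}\,\mu\,\pi_{g-1}.$$

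So $\Pi\le\Psi+6\mu\Pi$. This gives $\Pi\le2\Psi$ and $\|y''\|_Y\le18\Psi$. □

### 4.3 Construction of the Space

Fix $K\ge2$ and put $N=16^K$ and $s_j=N4^{-j}$. Take $\Sigma=[N]\times[Q]$, so that each leaf has a *letter* in $[N]$ and a *tag* in $[Q]$. Let $\Omega=\Omega_1\cup\dots\cup\Omega_K$ and $J=Q^{4^K+1}$.

For large $Q$ there are sign patterns $\theta_e:\Omega\to\{\pm1\}$, indexed by $e=(a,i)\in[N]\times[J]$, with two properties.

- **(A)** For every letter $a$ and every $g\in\mathbb R^\Omega$, at least a $1/16$ fraction of the indices $i$ satisfy $\langle g,\theta_{a,i}\rangle\ge\|g\|_2/2$, in the standard Euclidean structure.
- **(B)** Let $e\ne e'$ and $\omega\in\Omega$. Averaging $\theta_e(\omega)\theta_{e'}(\omega)$ over the tag of any one leaf gives absolute value at most $N^{-2}$.

To see this, choose all signs independently and let $Q\to\infty$. Each halfspace in (A) has probability at least $3/32$, by Paley–Zygmund and symmetry. Halfspaces have VC dimension $|\Omega|+1=O_K(J/Q)$, so their empirical frequencies converge uniformly [20]. Property (B) consists of polynomially many conditions in $Q$. By Hoeffding's inequality, each fails with probability at most $2e^{-Q/(2N^4)}$.

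Let $n_a(\omega)$ count the leaves of $\omega$ with letter $a$. For $e=(a,i)$ and $h\in[K]$, define $v_{e,h}\in Y$, supported on level $h$, by

$$v_{e,h}(\omega)=s_h\,n_a(\omega)\,\theta_e(\omega).$$

Let $\mathcal O$ be the space of odd functions on $\{\pm1\}^K$, with the $L_1$ norm of the uniform probability measure. Let $\mathcal L\subset\mathcal O$ be the span of the coordinate functions $\epsilon_1,\dots,\epsilon_K$. Take one copy of $\mathcal O$ for each $e$, and norm the tuples $(y,(f_e))$ by

$$\|y\|_Y+\sum_e\|f_e\|_1 .$$

**The space $X$** is the quotient, with the quotient norm, in which $\epsilon_h$ in copy $e$ is identified with $v_{e,h}$ for all $e$ and $h$. Gluing along a Hilbertian subspace of $L_1$ in this way is a classical device; see [18].

### 4.4 Hashing a Single Feature

We first extend $T$ to $X$, using a form of the Riesz product construction. Consider the tree drawn for $T_j$, and let $\ell^h$ be the ancestor of leaf $\ell$ at height $h$. Define

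$$\sigma_{e,\ell}=\big(\tau_{\ell^h}\,\theta_e(\omega_{\ell^h})\big)_{1\le h\le\min(j,K)}.$$

For $f=(f_e)$, let $f_{e,j}$ be the conditional expectation of $f_e$ given the first $\min(j,K)$ coordinates. Put

$$T_jf=s_j\sum_{e=(a,i)}\ \sum_{\ell\text{ has letter }a}f_{e,j}(\sigma_{e,\ell}). \tag{3}$$

For $\epsilon_h$ in copy $e$, formula (3) equals $T_jv_{e,h}$; both vanish when $h>j$. Thus $T_j$ is well defined on $X$.

**LEMMA 4.** *The series $Tx=\sum_jT_jx$ converges in $L_2$, and $\Phi(Tx)\lesssim\|x\|$ for all $x\in X$.*

PROOF. Substitute arbitrary odd functions $g_e$ for $f_{e,j}$ in (3), and call the result $Z$. We claim that

$$\mathbb EZ^2\le2s_j\sum_e\|g_e\|_2^2+\frac{4^{K-j}}N\Big(\sum_e\|g_e\|_2\Big)^2. \tag{4}$$

Averaging $g_e(\sigma_{e,\ell})g_{e'}(\sigma_{e',\ell'})$ over $\tau$ gives

$$\sum_S\hat g_e(S)\,\hat g_{e'}(S)\prod_{h\in S}(\theta_e\theta_{e'})(\omega_{\ell^h}),$$

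where $S$ ranges over nonempty subsets of $[\min(j,K)]$ such that $\ell$ and $\ell'$ have the same ancestor at every height in $S$. At most $4^{j+K}$ ordered pairs of leaves contribute. There are three cases.

- Terms with $e=e'$ and $\ell=\ell'$ total $s_j\sum_e\|g_e\|_2^2$.
- Terms with $e=e'$ and $\ell\neq\ell'$ require two prescribed letters, an event of probability $N^{-2}$. They total at most $4^{K-j}\sum_e\|g_e\|_2^2$, and $4^{K-j}\le s_j$.
- For $e\ne e'$, the required letters occur with probability at most $1/N$. Let $h=\max S$, and average over the tag of a leaf under $\ell^h$ but not under $\ell^{h-1}$. Only the factor of height $h$ changes, so (B) supplies a factor $N^{-2}$. Cauchy–Schwarz over $S$ gives the last term of (4).

This proves (4), and with it the convergence.

Now let $\|f\|=\sum_e\|f_e\|_1\le1$, and take $g_e=f_{e,j}\mathbf 1[s_j|f_{e,j}|\le1]$. These functions are odd, and $\|g_e\|_2\le2^K\|f_e\|_1$. Each $\sigma_{e,\ell}$ is uniform given the block, so

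$$\Pr[Z\ne T_jf]\le\sum_es_j^{-1}\Pr\big[s_j|f_{e,j}|>1\big].$$

Together with (4), this gives

$$\Phi(T_jf)\le2\sum_es_j^{-1}\,\mathbb E\min(1,s_j^2f_{e,j}^2)+4^{-j}\|f\|^2. \tag{5}$$

Fix $e$, and let $R_j\ge|f_{e,j}|$ be the corresponding conditional expectation of $|f_e|$. Then

$$s_j^{-1}\,\mathbb E\min(1,s_j^2R_j^2)=\mathbb E\Big[|f_e|\min\Big(s_jR_j,\frac1{s_jR_j}\Big)\Big].$$

Revealing one coordinate at most doubles $R_j$, while $s_j$ is divided by four. So $s_jR_j$ at least halves at every step, and the minima on the right sum over $j$ to at most $4$.

The variables $T_jf$ are independent. They are symmetric, as one sees by reversing all signs $\tau_v$. For such variables $\Phi$ is subadditive, so (5) gives $\Phi(Tf)\le9\|f\|$. This bound is trivial when $\|f\|>1$. Combine it with Lemma 3, using $\Phi(\xi+\xi')\le2\Phi(\xi)+2\Phi(\xi')$, and minimize over the representatives of $x$. □

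To detect the nonlinear part of each $f_e$, we use a four-point test of the kind studied in direct sum testing [7]. Draw $p,p'$ independently and uniformly from $\{\pm1\}^K$. Swap each coordinate between them independently with probability $\frac12$, obtaining $q,q'$. Put

$$\Delta f=f(p)+f(p')-f(q)-f(q').$$

The next lemma is in the spirit of Bourgain's $L_1$ estimates on the cube [5]. We include a proof and make no claim of priority for it.

**LEMMA 5.** *For $f\in\mathcal O$, $\ \mathbb E|\Delta f|\asymp\operatorname{dist}_{L_1}(f,\mathcal L)$.*

PROOF. The upper bound holds because $\Delta$ vanishes on $\mathcal L$. For the lower bound, assume $\|f\|_1=\operatorname{dist}(f,\mathcal L)=1$. Put $\delta=\mathbb E|\Delta f|$ and $\mu_t=\Pr[|f|>t]$.

The small-set expansion theorem [16, Chapter 9] states that two $\frac12$-correlated points both lie in a set of measure $\mu$ with probability at most $\mu^{4/3}$. This also holds for independent points. If $|f(p)|>4t$, then $|\Delta f|>t$ or $|f|>t$ at one of the other three points. Hence

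$$\mu_{4t}\le\Pr[|\Delta f|>t]+3\mu_t^{4/3}.$$

Let $I(t)=\int_t^\infty\mu_s\,ds$. Integrating and using $\mu_t\le1/t$ gives $I(4t)\le4\delta+12t^{-1/3}I(t)$. By iteration, $I(t)\le5\delta+16^{-i}$ for $t=4^i\cdot192^3$.

Clip $f$ to $[-t,t]$, obtaining an odd function $g$ with $\|f-g\|_1=I(t)$. Fourier expansion gives

$$\mathbb E(\Delta g)^2=\sum_{|S|\text{ odd}}\big(4-2^{3-|S|}\big)\hat g(S)^2\ge\operatorname{dist}_{L_2}(g,\mathcal L)^2 .$$

Also $|\Delta g|\le4t$ and $\mathbb E|\Delta g|\le\delta+4I(t)$. Therefore

$$1\le I(t)+\sqrt{4t\big(\delta+4I(t)\big)} .$$

Since $t\,16^{-i}\to0$, fixing $i$ to be a large absolute constant forces $\delta\gtrsim1$. □

**LEMMA 6.** *$X$ has a probe, and $\|y\|\asymp\|y\|_Y$ for $y\in Y$.*

PROOF. Clearly $\|y\|\le\|y\|_Y$. The reverse estimate follows by comparing the tail bounds on $Ty$ in Lemmas 3 and 4.

The quantity $\zeta(x)=\sum_e\operatorname{dist}(f_e,\mathcal L)$ is well defined on $X$ and is at most $\|x\|$. For each $e$ and each outcome of the four-point test, multiply $\Delta f_e$ by the probability of that outcome and by a fresh standard Cauchy variable. Let $T'x$ be the sum. Then $T'$ is linear on $X$, and by Lemma 5, $T'x$ is Cauchy with scale $\asymp\zeta(x)$. So $T+T'$ satisfies the first part of (1).

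For the second part, let $\|x\|=1$. By independence and symmetry, it suffices that one of $|Tx|$ and $|T'x|$ be $\gtrsim1$ with constant probability. Let $\zeta_0\le\frac12$ be a small absolute constant. If $\zeta(x)\ge\zeta_0$, then $T'x$ has this property.

Otherwise, move the best linear approximations of the $f_e$ into $Y$. This writes $x=y+f$ with $\sum_e\|f_e\|_1<\zeta_0$, and hence $\|y\|_Y\ge\frac12$. By Lemma 3, $\Pr[|Ty|\ge b]\ge b$ for an absolute $b>0$. By Lemma 4, $\Pr[|Tf|\ge b/2]\le b/2$ once $\zeta_0$ is small enough. Thus $\Pr[|Tx|\ge b/2]\ge b/2$. □

Lemmas 1 and 6 prove the first part of Theorem 2.

### 4.5 An Inequality for Linear Functionals

Call a block *simple* if its letters are distinct. For $h\le K$, at least half of the blocks in $\Omega_h$ are simple. Let $z_h\in Y$ have independent standard Gaussian entries on the simple blocks of $\Omega_h$, and zeros elsewhere. Since $\|z_h\|_Y=\mathbb E_\omega|z_h(\omega)|$, Lemma 6 gives

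$$\mathbb E\|z_h\|\gtrsim1,\qquad\mathbb E\|z_h\|^2\le1. \tag{6}$$

For $p\in\{\pm1\}^K$, let $u_{e,p}=2^{K-1}(\mathbf 1_{\{p\}}-\mathbf 1_{\{-p\}})$ in copy $e$. Then $\|u_{e,p}\|\le1$, and $\mathbb E_p[p_hu_{e,p}]=v_{e,h}$ in $X$. Let $u$ be a uniformly random one of these vectors.

**LEMMA 7.** *For a linear functional $\chi$ on $X$, put $G_h=(\mathbb E\chi(z_h)^2)^{1/2}$ and $G=\sum_hG_h$. With $\Lambda=32^K$,*

$$\mathbb E\min\big(|\chi(u)|,\Lambda G\big)\ge G/384 .$$

PROOF. Assume $G>0$. On $Y$, write $\chi(y)=\sum_{h}\sum_{\omega\in\Omega_h}\chi_\omega y_h(\omega)$. For a letter $a$ define

$$F_h(a)=s_h\Big(\sum_{\substack{\omega\in\Omega_h\text{ simple}\\ a\text{ occurs in }\omega}}\chi_\omega^2\Big)^{1/2},\qquad F(a)=\max_hF_h(a),\qquad t_h=s_hG_h .$$

Then $F_h\le t_h\le NG$. A simple block contains a $1/s_h$ fraction of the letters, so $\mathbb E_aF_h^2=t_hG_h$. When $G_h>0$ it follows that

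$$G_h\le\mathbb E_a\min(t_h,F^2/t_h). \tag{7}$$

Call $h$ *dominant* if $G_h\ge2^{-|h-g|}G_g$ for all $g$. For each $g$, an index $h$ maximizing $2^{-|h-g|}G_h$ is dominant and satisfies $G_g\le2^{-|h-g|}G_h$. So the dominant $G_h$ sum to at least $G/3$.

For dominant $h<h'$ we have $t_{h'}\le2^{h-h'}t_h$. The minima in (7) therefore sum to at most $4F$ over the dominant indices. Hence $\mathbb E_aF\ge G/12$.

Fix $a$ and a level $h$ attaining $F(a)$. By (A), at least $1/16$ of the indices $e=(a,i)$ satisfy $|\chi(v_{e,h})|\ge F(a)/2$. For these, $\mathbb E_p|\chi(u_{e,p})|\ge F(a)/2$. This bound survives truncation at $\Lambda G$, because a single truncated value already contributes $2^{-K}\Lambda G=NG\ge F(a)$. Average over $i$ and $a$. □

### 4.6 Hashing the Sum

PROOF OF THEOREM 2, PART 2. Take $K=\lfloor(\log_2m)/48\rfloor$, $k=6K$ and $w=2^{-2k-1}$. Then $2^k\ge K\Lambda$ and $m\,16^{-k}\ge\sqrt m$. Let $\gamma$ be an independent standard Gaussian, and let $\beta\in(0,1)$ be a small absolute constant. Define two distributions on $X$.

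- $\nu_1$ outputs $2^i\gamma u$ with probability $w2^{-i}$, for each integer $|i|\le2k$.
- $\nu_2$ outputs $2^iz_h$ with probability $\beta w2^{-i}$, for each $h\in[K]$ and $|i|\le k$.

Each outputs $0$ with the remaining probability. We show that $\nu_2^{\otimes m}$ moves points much farther than $\nu_1^{\otimes m}$, yet preserves hash values at least as often.

*Fourier comparison.* For $t\ge0$ let

$$\varphi_k(t)=\sum_{|i|\le k}2^{-i}\big(1-e^{-4^it^2/2}\big)\asymp\min(2^kt^2,\,t,\,2^k).$$

The characteristic functions of the two distributions are

$$\hat\nu_1(\chi)=1-w\,\mathbb E\varphi_{2k}(|\chi(u)|),\qquad\hat\nu_2(\chi)=1-\beta w\sum_h\varphi_k(G_h).$$

Both are nonnegative, since the distributions are mixtures of centered Gaussians. Suppose $G>0$, and let $V=\min(|\chi(u)|,\Lambda G)$. Lemma 7 gives $\mathbb E[V;V\ge G/768]\ge G/768$. Consequently

$$\mathbb E\varphi_{2k}(V)\gtrsim G\min\Big(4^kG,\,1,\,\frac{4^k}{\Lambda G}\Big)\ge\min(2^kG^2,\,G,\,K2^k)\gtrsim\sum_h\varphi_k(G_h).$$

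For small enough $\beta$, it follows that $0\le\hat\nu_1\le\hat\nu_2$ everywhere; the case $G=0$ is immediate. The same comparison holds for the $m$-fold products.

*Lengths.* Put $L=mw(4k+1)$ and $\lambda=4^{-k}$. For $0\le t\le1$ we have $\mathbb Ee^{t|\gamma|}\le1+2t$, and therefore

$$\mathbb E_{\nu_1}e^{\lambda\|x\|}\le1+2\lambda w(4k+1).$$

A sample from $\nu_1^{\otimes m}$ thus has length at most $3L$, except with probability at most $e^{-\lambda L}\le e^{-\sqrt m}$.

Under $\nu_2$, the norm $\xi=\|x\|$ satisfies $\mathbb E\xi\gtrsim wKk$ and $\mathbb E\xi^2\lesssim wK2^k$, by (6). The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives, for independent copies,

$$\Pr\Big[\sum_{l=1}^m\xi_l\le\tfrac m2\,\mathbb E\xi\Big]\le\exp\Big(-\frac{m(\mathbb E\xi)^2}{8\,\mathbb E\xi^2}\Big).$$

The fraction is $\gtrsim m8^{-k}$, so it exceeds $\sqrt m$ for large $m$. A sample from $\nu_2^{\otimes m}$ thus has length $\gtrsim KL$, except with probability at most $e^{-\sqrt m}$.

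*Collisions.* Extend a sensitive family from the rational points to all of $X^m$ by rounding to a fine rational grid. The resulting functions are measurable. They collide with probability at least $p_1$ at distances up to $r/2$, and at most $p_2$ at distances from $2cr$.

Rescale both distributions by $r/(6L)$. If $c\le c_1\log m$ with $c_1$ small enough, their product samples fall in these two ranges respectively, except with probability $e^{-\sqrt m}$ each.

Fix a function $H$ and a large box $B$, and let $f_b$ be the indicator of $\{x\in B:H(x)=b\}$. Let $x$ be uniform in $B$, and let $z$ independently have a symmetric law $\nu$. Plancherel's theorem, in its unitary normalization, gives

$$\Pr[x+z\in B,\ H(x+z)=H(x)]=\frac1{|B|}\sum_b\int|\hat f_b|^2\,\hat\nu .$$

By the Fourier comparison, this probability is no larger for $\nu_1^{\otimes m}$ than for $\nu_2^{\otimes m}$. Average over $H$ and let $B$ grow. We obtain $p_1-e^{-\sqrt m}\le p_2+e^{-\sqrt m}$. □

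The size of the gap matters for search. Suppose $m\ge4\ln^2n$, and a family covered by Theorem 2 has $p_1\ge1/n$. Then $p_2\ge(1-2/n)p_1$. Even very long hash keys give essentially no guaranteed filtering.

### 4.7 Consequence for Embeddings

**COROLLARY 1.** *For every $K\ge2$, the space $X$ has sketches of constant size and approximation, and embeds linearly into $L_{1/2}$ with constant distortion. Every linear embedding of $X$ into $L_p$ with $1-1/K\le p\le1$ has distortion $\Omega(K)$.*

PROOF. For the sketch, map constantly many independent hash values to random bits. The embedding into $L_{1/2}$ is the probe, by (1).

Let $1-1/K\le p\le1$. Since $\Lambda^{1-p}\le32$ and $K^{1-p}\le2$, Lemma 7 gives, for every $\chi$,

$$\mathbb E|\chi(u)|^p\gtrsim G^p\gtrsim\sum_hG_h^p\ge\sum_h\mathbb E|\chi(z_h)|^p .$$

Suppose $\|x\|\le\|Ux\|_p\le D\|x\|$. Integrate the inequality over the functionals $x\mapsto(Ux)(t)$. By (6) and Paley–Zygmund, $\mathbb E\|z_h\|^p\gtrsim1$. Hence $D\ge D^p\gtrsim K$. □

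Taking $K=\lfloor1/\varepsilon\rfloor$ shows that the dependence on $\varepsilon$ in the bound $O(sD/\varepsilon)$ of [2] cannot be improved.

## 5. LEARNING TO COMBINE MULTIPLE KERNELS

Theorem 1 adds kernels over all scales, as in Assouad's embedding [4]. Once the data are known, one kernel per feature suffices. Algorithm 1 selects it and its weight. We abbreviate $d_l(x_l,y_l)$ to $d_l(x,y)$.

**Algorithm 1** Learning a kernel combination

INPUT: a finite set $S'$, and $c$-hashable metrics $d_1,\dots,d_m$

For each feature $l$:

1. Let $D_l$ be the mean of $d_l$ over $S'\times S'$. If $D_l=0$, set $\psi_l=0$.
2. Otherwise, if some $o_l\in S'$ has more than half of $S'$ within $d_l$-distance $D_l/4$, set $\psi_l(x,y)=|d_l(x,o_l)-d_l(y,o_l)|/c$.
3. Otherwise set $\psi_l=t\,\psi_{l,t}$, where $t=D_l/(8c)$ and $\psi_{l,t}$ comes from Lemma 2.

OUTPUT: $\psi=\sum_l\psi_l$

The output is a kernel distance, because $|s-t|$ is a kernel distance on the line.

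**LEMMA 8.** *Suppose no ball of radius $R$ centered in a finite set $S$ contains more than half of $S$. Then there is a random hash function that separates each pair $x,y$ of the whole space with probability $\lesssim\sqrt{c\,d(x,y)/R}$, and separates two independent uniform points of $S$ with probability at least an absolute constant $b>0$.*

PROOF. Let $R_0>R$ be the least radius of a ball $B(o,R_0)$, with $o\in S$, that contains more than half of $S$. If at least a quarter of $S$ lies outside $B(o,2R_0)$, compare $d(x,o)$ with a uniform threshold in $[R_0,2R_0]$. This separates a given pair with probability at most $\min(1,d/R_0)$, and a random pair with probability at least $\frac14$.

Otherwise run Algorithm 1 on $S'=S\cap B(o,2R_0)$. By minimality of $R_0$, each point of $S'$ is at distance at least $R_0$ from at least a third of $S'$. So $R_0/3\le\sum_lD_l\le4R_0$.

In step 2, the triangle inequality gives $\mathbb E\,d_l(x,o_l)\ge D_l/2$, so $\psi_l$ has mean at least $D_l/(8c)$ on $S'\times S'$. In step 3, at least half of the pairs have $d_l>2ct$. There the mean is at least $D_l/(16c)$, and $\psi_l\le D_l/(4c)$ everywhere.

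Thus $\psi\le8d$ on the whole space. On $S'\times S'$ it is at most $5R_0/c$ and has mean at least $R_0/(48c)$. Use one Gaussian hash from the proof of Lemma 1, with width $\sqrt{R_0/c}$. Its separation probability is $\asymp\min(1,\sqrt{c\psi/R_0})$, which gives both claims. □

**THEOREM 3.** *Let $d$ be a weighted sum of $m$ metrics, each $c$-hashable. Let $r>0$ and $0<\rho<1$. Every database of $n\ge2$ points has a randomized index with the following guarantees.*

- *Each fixed query with a database point within distance $r$ receives, with probability at least $2/3$, a point within distance $O(cr/\rho^2)$.*
- *A query makes an expected $O(n^\rho\log n)$ hash and distance evaluations.*
- *The index stores $O(n^{1+\rho}\log n)$ pointers and hash functions. Each hash function is drawn from a family specified by $O(m)$ numbers and at most $m$ database points.*

PROOF. Let $R=C'cr/\rho^2$, with $C'$ large enough that Lemma 8 separates pairs within distance $r$ with probability at most $b\rho/4$. Build a tree of depth $\lceil(2/b)\ln n\rceil$, treating a node with nonempty point set $S$ as follows.

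If some ball $B(o,R)$ with $o\in S$ contains more than half of $S$, store $o$ and recurse on the points outside the ball. A query within $R+r$ of $o$ returns $o$. Any other query has no near point in the ball and continues to the child.

If there is no such ball, partition $S$ by Lemma 8 and send the query to its own bucket. At a leaf, the query scans the remaining points for one within distance $r$.

Whenever two points are separated, at least one of them is separated from the query. So each step multiplies the expected number of remaining points by at most $1-b/2$, and the expected leaf size is at most $1$. The query returns an acceptable center or retains its near point with probability at least

$$(1-b\rho/4)^{\lceil(2/b)\ln n\rceil}\gtrsim n^{-\rho}.$$

Each tree has $O(n\log n)$ nodes. Build $O(n^\rho)$ independent trees. □

Theorem 3 is consistent with Theorem 2 because a learned hash function only has to separate far pairs on average over the points at its node.

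## 6. CONCLUSIONS

For hash families that are sensitive on the whole space, summing $m$ features, each hashable with constant approximation, costs a factor $\Theta(\log m)$ in the worst case. This holds for general metrics and already for norms. An index that fits its kernel combinations to the data avoids the loss, when cost is measured in hash and distance evaluations.

Two questions remain. Our hard norms have very large dimension, so they do not decide whether the $O(\log\dim X)$ bound of [2] for embedding sketchable norms into $\ell_1$ is sharp. It would also be useful to know when the kernels of Lemma 2 can be computed efficiently, for example by the landmark approximations analyzed in [15, 22].
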